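# Truncate-then-repair: Locally near-optimal compression of the MPO–MPS product with oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that compress the product of a matrix product operator (MPO) and a matrix product state (MPS) are usually judged by their Frobenius error. On a long chain, even the best approximation in this norm can give wrong predictions at every site. This paper presents a deterministic algorithm whose runtime is linear in the length of the chain and whose error on windows of $\ell$ consecutive sites is bounded independently of that length. For every input, an output of bond dimension $O(r^2/\alpha)$ has error at most $\sqrt{1+\alpha}$ times the smallest error that any MPS of bond dimension $r$ attains on windows of $W$ sites, plus $O(\sqrt{(\ell+\log(r/\alpha))/W})$. With bond dimension $2r$, the error is $O(\sqrt{(\ell+\log r)\varepsilon})$, where $\varepsilon$ is the largest discarded Schmidt weight at rank $r$. The latter bound also holds on the infinite chain, with a normal uniform MPS of bond dimension at most $16r$.

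## 1 Introduction

Many tensor network computations repeatedly apply an MPO $H$ to an MPS $\psi$ and compress the result. We write $n$ for the number of sites, $d\ge2$ for the physical dimension, and $D$ and $\chi$ for the bond dimensions of $H$ and $\psi$. The target is the unit vector $\zeta=H\psi/\|H\psi\|$.

Camaño, Epperly, and Tropp [1] survey the algorithms for this task and introduce a fast one, successive randomized compression (SRC). Their standard of accuracy is the contract-then-compress method, whose Frobenius error is within a factor $\sqrt{n-1}$ of optimal [2]. Their application, however, computes a local magnetization.

These two goals separate as $n$ grows. Suppose that truncation discards weight $\varepsilon$ at each cut. The Frobenius guarantee says nothing once $n\ge1/\varepsilon$. The failure is real: for arbitrarily small $\varepsilon$, both contract-then-compress and the best Frobenius approximation can make an error of order one at every site (Proposition 7). We therefore study the following problem.

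> **Local compression problem.** Given $H$ and $\psi$, compute an MPS $\eta$ of small bond dimension whose marginal on every short window is close to that of $\zeta$, with a guarantee that does not depend on $n$.

Let $\operatorname{err}_\ell(\eta)$ be the largest error on a window of at most $\ell$ sites. Let $\operatorname{opt}_\ell(r)$ be its minimum over MPSs of bond dimension at most $r$. Our algorithm, *truncate-then-repair* (TTR), has the following guarantees.

- **Near-optimal on every input, with quadratic oversampling.** For $0<\alpha\le1$, an output of bond dimension $O(r^2/\alpha)$ satisfies
$$\operatorname{err}_\ell(\eta)\le\sqrt{1+\alpha}\,\operatorname{opt}_W(r)+O\Big(\sqrt{(\ell+\log(r/\alpha))/W}\Big).$$
Nothing is assumed about the entanglement or the correlations of $\zeta$. The competitor is tested on longer windows, of $W$ sites (Theorem 5).

- **Accurate with small oversampling.** If rank-$r$ truncation discards weight at most $\varepsilon$ at each cut, an output of bond dimension $r+p$ satisfies $\operatorname{err}_\ell(\eta)\le8\sqrt{(\ell+\xi)\varepsilon}$. Here $p$ is a power of two between $2$ and $r$. The number $\xi$ depends only on $r$ and $p$, and $\xi=O(\log r)$ when $p$ is proportional to $r$ (Theorem 3). If $\zeta$ has no correlations across gaps of $m$ sites, the error is at most $8\sqrt{\ell+\xi}\,\operatorname{opt}_{2m}(r)$ (Theorem 4).

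- **Valid in the thermodynamic limit.** A translation-invariant variant turns a uniform MPS with discarded weight $\varepsilon$ at rank $r$ into a *normal* uniform MPS with bond dimension at most $16r$ and error $O(\sqrt{(\ell+\log r)\varepsilon})$ (Theorem 6).

The closest earlier result, due to Huang [6], uses bond dimension $O(r(\log^2r/\varepsilon)^{1/3})$ to reach error $O((\varepsilon\log r)^{1/3})$ on windows of fixed size. We know of no earlier algorithm that competes with the best locally accurate MPS. Our gain is in accuracy: TTR with small oversampling costs as much as contract-then-compress, so it is slower than SRC.

### 1.1 Outline for paper

Section 2 recalls distances between marginals and canonical forms. Section 3 develops the algorithm and states its guarantees. Section 4 compares it with earlier methods, and Section 5 treats time evolution. The longer proofs are in the appendices.

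### 1.2 Notation

Cut $j$ separates sites $1,\dots,j$ from the rest. A window $J=(i,j]$ consists of the sites between cuts $i$ and $j$, and $\zeta_J$ is the reduced density matrix of $\zeta$ on $J$. The symbol $\preceq$ denotes the positive semidefinite (psd) order.

A tensor $B$ is a family of matrices $B^s$, indexed by a letter or by a string of letters. It defines two maps,
$$\mathcal L_B(X)=\sum_sB^{s\dagger}XB^s,\qquad\mathcal R_B(X)=\sum_sB^sXB^{s\dagger}.$$
We write $B_J$ for the product of the site tensors in $J$. Operation counts assume exact arithmetic and exact SVDs.

## 2 Background

### 2.1 Distances between marginals

The Bures distance $\beta(\rho,\sigma)$ between psd operators is the least Euclidean distance between purifications of $\rho$ and $\sigma$. By Uhlmann's theorem, either purification may be fixed in advance. The function $\beta$ is a continuous metric. It satisfies
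$$\beta(\rho,\sigma)^2\le\operatorname{tr}\sigma-\operatorname{tr}\rho\quad\text{whenever }\rho\preceq\sigma,\tag{2.1}$$
because the direct sum of purifications of $\rho$ and $\sigma-\rho$ purifies $\sigma$.

For density matrices we use the purified distance
$$\operatorname{dist}(\rho,\sigma)=\min_{c\ge0}\beta(\rho,c\sigma)=\sqrt{1-F(\rho,\sigma)},\qquad F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1^2.\tag{2.2}$$
It is a metric, it does not increase under quantum channels, and it is at least $\frac12\|\rho-\sigma\|_1$. The fidelity $F$ is concave in each argument. See [10, Ch. 3] for these facts.

For a unit vector $\eta$, define
$$\operatorname{err}_\ell(\eta)=\max_{|J|\le\ell}\operatorname{dist}(\eta_J,\zeta_J).$$
Every observable of norm one on $\ell$ consecutive sites is then reproduced to within $2\operatorname{err}_\ell(\eta)$. For $\ell=n$, the quantity $\operatorname{err}_n(\eta)$ is the relative Frobenius error of the best multiple of $\eta$.

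### 2.2 Canonical form

Given a tensor $M$ and psd matrices $X,Y$, the vector
$$[X,M,Y]=\sum_s|s\rangle\otimes X^{1/2}M^sY^{1/2}$$
purifies the operator $\rho[X,M,Y]$ with entries $\operatorname{tr}(XM^sYM^{s'\dagger})$. This operator is linear and monotone in each of $X$ and $Y$.

Every unit vector $\zeta$ has an MPS representation $A_1,\dots,A_n$ with
$$\mathcal R_{A_j}(\mathrm I)=\mathrm I,\qquad\mathcal L_{A_j}(S_{j-1})=S_j,\tag{2.3}$$
where the diagonal matrix $S_j$ lists the squared Schmidt coefficients at cut $j$ in decreasing order [9]. For $J=(i,j]$, we have $\zeta_J=\rho[S_i,A_J,\mathrm I]$.

The *discarded weight* at cut $j$ is the sum of the entries of $S_j$ after the first $r$. We write $\varepsilon$ for its maximum over all cuts. If $\varepsilon=0$, the algorithm returns $\zeta$ itself.

## 3 Truncate-then-repair

Dropping a Schmidt vector conditions the state on an event of probability about $1-\varepsilon$. Over many cuts, this conditioning moves the weight toward whichever parts of the state lose the least. TTR stops the drift by returning the lost weight through narrow *bypasses*.

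Fix a rank $r$ and an oversampling parameter $p=2^w$ with $2\le p\le r$. Set
$$f=\lfloor8r/p^2\rfloor+1,\qquad h=2w+(2w-1)f,\qquad\xi=\frac{rh}{p}\le\frac{4r}{p}\Big(1+\frac{4r}{p^2}\Big)\log_2p.\tag{3.1}$$

### 3.1 Step 1: Truncation

A *leaky canonical form* of rank $r$ and leak $\nu>0$ consists of site tensors $B_1,\dots,B_n$ and psd matrices $\Lambda_0,\dots,\Lambda_n$. The bond dimensions are at most $r$ and equal one at both ends. We require
$$\mathcal R_{B_j}(\mathrm I)\preceq\mathrm I,\qquad\mathcal L_{B_j}(\Lambda_{j-1})\preceq\Lambda_j,\qquad1-\nu\le\operatorname{tr}\Lambda_j\le1,\tag{3.2}$$
$$\operatorname{tr}\big[\Lambda_{j-1}(\mathrm I-\mathcal R_{B_j}(\mathrm I))\big]\le\nu.\tag{3.3}$$
The *nominal marginal* on $J=(i,j]$ is $\tau_J=\rho[\Lambda_i,B_J,\mathrm I]$.

The first step takes $B_j^s$ and $\Lambda_j$ to be the leading blocks, of size at most $r\times r$, of $A_j^s$ and $S_j$. The following is a window version of a lemma of Verstraete and Cirac [3]; see also [6].

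**Lemma 1 (Truncation).** *These blocks form a leaky canonical form with $\nu=\varepsilon$. Every window $J$ of $\ell$ sites satisfies $\beta(\zeta_J,\tau_J)^2\le2(\ell+1)\varepsilon$.*

Appendix A gives the proof. The nominal marginals are thus accurate, but they need not resemble the actual marginals of the MPS $B_1\cdots B_n$. The remaining steps build an MPS that realizes them. These steps apply to any leaky canonical form.

### 3.2 Step 2: Right-to-left sweep

Put $\kappa=h\nu$ and $\delta=\xi\nu=r\kappa/p$. If $4\delta\ge1$, the bounds below are trivial and we return any product state. Assume from now on that $4\delta<1$.

Divide the chain into blocks $t=1,\dots,K$ of $h$ sites, with the last block possibly shorter. From here on, $B_t$ is the product of the tensors in block $t$, and $\Lambda_t$ is the matrix at its right end. The block tensors satisfy (3.2). They satisfy (3.3) with $\kappa$ in place of $\nu$. Indeed, as $\Lambda_{t-1}$ is propagated through the block, it stays below the matrices $\Lambda$ of the intermediate cuts, so it loses trace at most $\nu$ per site.

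Both sweeps use the same selection rule. Let $\Delta$ and $X$ be psd matrices of size at most $r$ with $\operatorname{tr}(X\Delta)\ge\delta$. Write $\Delta=\sum_{i=1}^rz_iz_i^\dagger$, and keep the $p$ terms with the largest values of $z_i^\dagger Xz_i$. These values sum to at least $p\delta/r=\kappa$. Scaling down gives a matrix $Y=\operatorname{part}(\Delta,X)$ with
$$0\preceq Y\preceq\Delta,\qquad\operatorname{rank}Y\le p,\qquad\operatorname{tr}(XY)=\kappa.$$

Start from $R_K=1$. For $t=K,\dots,1$, let $\Delta_t=\mathrm I-\mathcal R_{B_t}(R_t)$ and set
$$U_t=\begin{cases}\operatorname{part}(\Delta_t,\Lambda_{t-1})&\text{if }\operatorname{tr}(\Lambda_{t-1}\Delta_t)>\delta,\\0&\text{otherwise,}\end{cases}\qquad R_{t-1}=\mathcal R_{B_t}(R_t)+U_t.\tag{3.4}$$
This sweep maintains
$$0\preceq R_t\preceq\mathrm I,\qquad\operatorname{tr}[\Lambda_t(\mathrm I-R_t)]\le\delta.\tag{3.5}$$
To see why, write $\Delta_t=(\mathrm I-\mathcal R_{B_t}(\mathrm I))+\mathcal R_{B_t}(\mathrm I-R_t)$. This matrix is psd, and $\operatorname{tr}(\Lambda_{t-1}\Delta_t)\le\kappa+\delta$. Whenever the trace exceeds $\delta$, the matrix $U_t$ removes $\kappa$ from it. For $t=K$ the trace is at most $\kappa\le\delta$, so $U_K=0$.

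### 3.3 Step 3: Left-to-right sweep

Start from the scalar $L_0=1-\nu-2\delta\le\Lambda_0$, and put $Z=L_0R_0$. By (3.5), $1-4\delta\le Z\le L_0$. For $t=1,\dots,K$, set
$$\Gamma_t=\Lambda_t-\mathcal L_{B_t}(L_{t-1}),\qquad V_t=\operatorname{part}(\Gamma_t,R_t),\qquad a_t=\operatorname{tr}(L_{t-1}U_t),$$
$$L_t=\mathcal L_{B_t}(L_{t-1})+(a_t/\kappa)V_t.\tag{3.6}$$
This sweep is well defined, and it maintains
$$0\preceq L_t\preceq\Lambda_t,\qquad\operatorname{tr}(L_tR_t)=Z.\tag{3.7}$$
Suppose that (3.7) holds at $t-1$. Then $\Gamma_t\succeq0$ and $0\le a_t\le\kappa$. By (3.4), $\operatorname{tr}[\mathcal L_{B_t}(L_{t-1})R_t]=Z-a_t$. Therefore
$$\operatorname{tr}(\Gamma_tR_t)\ge\operatorname{tr}(\Lambda_tR_t)-Z\ge(1-\nu-\delta)-L_0=\delta.$$
So $V_t$ exists, and (3.7) follows at $t$.

The deliberate shortfall in $L_0$ is what allows a small $p$. It is conserved along the chain, and it always leaves room to return the weight $a_t$ in only $p$ directions.

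### 3.4 Finishing up

We now build tensors whose left and right environments are exactly $L_t$ and $R_t$. If $U_t=0$, set $E_t=0$. Otherwise block $t$ has full length. Factor
$$U_t=\sum_{x\in\{0,1\}^w}u_xu_x^\dagger,\qquad V_t=\sum_{z\in\{0,1\}^w}v_zv_z^\dagger.$$
Write the string on the block as $s=xyz$, where $x$ and $z$ have length $w$. The *bypass* is the tensor
$$E_t^{xyz}=\kappa^{-1/2}g(y)\,u_xv_z^\dagger,$$
taken to be zero on nonbinary strings. The unit vector $g$ is chosen to prevent interference with $B_t$, as follows.

Split $y$ into $f$ segments of length $2w-1$. Call $y$ *admissible* if exactly one segment is nonzero. There are $f(p^2/2-1)\ge fp^2/4>2r$ admissible strings. Factor $B_t^{xyz}=B_{(1)}^xB_{(2)}^yB_{(3)}^z$, and put $G=\sum_y\overline{g(y)}B_{(2)}^y$. The conditions
$$\Big(\sum_xu_x^\dagger L_{t-1}B_{(1)}^x\Big)G=0,\qquad G\Big(\sum_zB_{(3)}^zR_tv_z\Big)=0\tag{3.8}$$
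are at most $2r$ homogeneous linear equations in $\overline g$. They have a unit solution supported on any chosen set of $2r+1$ admissible strings. With this choice,
$$\sum_sE_t^{s\dagger}L_{t-1}B_t^s=0,\qquad\sum_sB_t^sR_tE_t^{s\dagger}=0.\tag{3.9}$$
We also have $\mathcal R_{E_t}(R_t)=U_t$ and $\mathcal L_{E_t}(L_{t-1})=(a_t/\kappa)V_t$. Hence $M_t=B_t+E_t$ satisfies
$$\mathcal R_{M_t}(R_t)=R_{t-1},\qquad\mathcal L_{M_t}(L_{t-1})=L_t.\tag{3.10}$$
The output is the unit vector
$$\eta=(L_0/Z)^{1/2}\sum_sM_1^{s_1}\cdots M_K^{s_K}|s\rangle.$$

It remains to count bond dimensions. Within $x$ or $z$, the bypass needs bond dimension at most $2^w=p$. Now consider a cut within $y$. On one side, say the left, it leaves at most $w-1$ sites of the segment that it meets. The strings whose nonzero segment lies wholly to the left contribute rank one to $g$. All other admissible strings have at most $2^{w-1}$ different left parts. Thus $g$ has Schmidt rank at most $2^{w-1}+1\le p$, and $\eta$ has bond dimension at most $r+p$.

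### 3.5 Summary: Pseudocode and time complexity

> **Algorithm 1: Truncate-then-repair**
>
> 1. Contract $H\psi$, normalize it, and put it in the canonical form (2.3).
> 2. Keep the leading blocks $B_j^s$ and $\Lambda_j$, and group the sites into blocks of length $h$.
> 3. For $t=K,\dots,1$, compute $U_t$ and $R_{t-1}$ by (3.4).
> 4. For $t=1,\dots,K$, compute $V_t$ and $L_t$ by (3.6).
> 5. For each block with $U_t\ne0$, solve (3.8) and add the bypass $E_t$.
> 6. Return the normalized MPS $\eta$.

Line 1 takes $O(n[dD^3\chi^3+d^2D^2\chi^2])$ operations, as in contract-then-compress. The repair takes $O(ndr^3)$ operations. In particular, forming and solving (3.8) costs $O(hr^3)$ per block.

**Proposition 2 (Repair).** *Given a leaky canonical form of rank $r$ and leak $\nu$, the construction in Sections 3.2–3.4 returns a unit MPS $\eta$ of bond dimension at most $r+p$. Every window $J$ of $\ell$ sites satisfies*
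$$\beta(\eta_J,\tau_J)\le6.5\sqrt{(\ell+\xi)\nu}.$$

Appendix B contains the proof. Since $6.5+\sqrt2<8$, Lemma 1 and the triangle inequality give the first guarantee.

**Theorem 3 (TTR: Discarded weight).** *Let $p$ be a power of two with $2\le p\le r$. Algorithm 1 returns an MPS of bond dimension at most $r+p$ such that, for every $\ell$,*
$$\operatorname{err}_\ell(\eta)\le8\sqrt{(\ell+\xi)\varepsilon}.$$

This is the classical truncation bound with $\ell+\xi$ in place of $n$. Even $p=2$ removes the dependence on $n$, with $\xi=O(r^2)$.

### 3.6 Near-optimality

Entanglement between distant sites can be invisible on short windows. For this reason, $\sqrt\varepsilon$ need not bound the optimal local error from below. It does when correlations have short range.

For a window of $m$ sites, let $X$ and $Y$ be the sets of all sites to its left and to its right. Let $\gamma(m)$ be the largest value of $\operatorname{dist}(\zeta_{XY},\zeta_X\otimes\zeta_Y)$ over such windows.

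**Theorem 4 (TTR: Short-range correlations).** *For every $m\ge1$, we have $\sqrt\varepsilon\le\operatorname{opt}_{2m}(r)+2\gamma(m)$. Hence the output of Algorithm 1 satisfies*
$$\operatorname{err}_\ell(\eta)\le8\sqrt{\ell+\xi}\,\big(\operatorname{opt}_{2m}(r)+2\gamma(m)\big).$$

For general inputs we change the first step. We compress purifications of overlapping windows separately. We then combine them into one leaky canonical form, using slowly varying weights. The repair turns this collection of mutually inconsistent approximations into a single pure state.

**Theorem 5 (TTR: Arbitrary inputs).** *Let $r\ge1$ and $0<\alpha\le1$, and let $W$ be a positive multiple of four. Put $k=\lceil(1+1/\alpha)r^2\rceil$. A deterministic algorithm using $O(n[dD^6\chi^6+d^2D^2\chi^2])$ operations returns an MPS of bond dimension at most $4k$ such that, for every $\ell$,*
$$\operatorname{err}_\ell(\eta)\le\sqrt{1+\alpha}\,\operatorname{opt}_W(r)+13\sqrt{\frac{\ell+40\log_2(2k)}{W}}.$$

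Appendices C and D prove these two results.

### 3.7 Extension: Infinite chains

Let $A^s$ be matrices, or bounded operators on a separable Hilbert space, with $\mathcal R_A(\mathrm I)=\mathrm I$. Let $S$ be a density operator with $\mathcal L_A(S)=S$. These data define a translation-invariant state with $\ell$-site marginals $\zeta_\ell=\rho[S,A\cdots A,\mathrm I]$.

A finite-dimensional tensor $M$ is *normal* if its products of some fixed length span the full matrix algebra. It then defines a unique translation-invariant state. Variational methods for infinite chains work on this class [15].

**Theorem 6 (TTR: Uniform MPSs).** *Let $r\ge1$. Suppose that the eigenvalues of $S$ beyond the $r$ largest sum to at most $\varepsilon$, where $\varepsilon>0$. There is a normal uniform MPS $\eta$ of bond dimension at most $16r$ such that, for every $\ell$,*
$$\operatorname{dist}(\eta_\ell,\zeta_\ell)\le5\sqrt{(\ell+7\log_2r+9)\,\varepsilon}.$$

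The input need not be normal, and no correlation length enters the bound. In this setting a bypass must be able to start at every site, which requires a different choice of $g$. Appendix E gives the construction.

### 3.8 Limitations

The repair is cheap, but our way of obtaining a leaky canonical form is more expensive than SRC. The bypasses do not respect physical symmetries. We have not studied rounding errors or run experiments. Finally, we do not know whether the $r^2$ in Theorem 5 can be replaced by $r$ for all inputs.

## 4 Existing compression methods

### 4.1 Frobenius-norm methods

Sequential truncation has error at most $\sqrt{n\varepsilon}$ [2]. SRC aims for similar accuracy at lower cost [1]. Cazeaux, Dupuy, and Figueroa Justiniano prove quasi-optimality for a related randomized method with tensor-train sketches [4].

Cedillo Vayson de Pradenne and Cotler remove the factor $\sqrt{n-1}$ from the approximation ratio by shrinking singular values at an oversampled rank [5]. We apply their result to each window in the proof of Theorem 5. Applied to a whole long chain, it competes with an optimum that can itself be locally wrong.

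### 4.2 Local approximation methods

Fannes, Nachtergaele, and Werner showed that pure uniform MPSs are dense among translation-invariant states, without a rate [11]. Verstraete and Cirac [3], Huang [16], and Schuch and Verstraete [8] obtained quantitative local approximations by mixed states.

Dalzell and Brandão [7] and Huang [6] obtained pure approximations. They cut the chain into long pieces and superpose the translates of the cutting pattern. This multiplies the bond dimension by the length of a piece, which grows as the error decreases. Dalzell and Brandão also give an injective construction for finite chains with exponentially decaying correlations.

From these works we borrow the idea of closing a bond by writing it onto a few physical sites. The two sweeps and the interference conditions (3.8) replace the superposition of translates.

### 4.3 Comparison

The table lists bounds for observables on a window of fixed size.

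| Method | Output | Bond dimension | Error |
|---|---|---|---|
| Contract-then-compress [2] | pure | $r$ | $O(\sqrt{n\varepsilon})$ |
| Schuch–Verstraete [8] | mixed | $O(r^2\varepsilon^{-1/3})$ | $O(\varepsilon^{1/3})$ |
| Huang [6, Lemma 4] | pure | $O(r(\log^2r/\varepsilon)^{1/3})$ | $O((\varepsilon\log r)^{1/3})$ |
| TTR with $r/2<p\le r$ | pure | at most $2r$ | $O(\sqrt{\varepsilon\log r})$ |
| TTR with $p=2$ | pure | $r+2$ | $O(r\sqrt\varepsilon)$ |

The next result shows that the rate $\sqrt{\ell\varepsilon}$ cannot be improved by a bound that is uniform in $d$. It also shows that minimizing the Frobenius error does not attain this rate.

**Proposition 7 (Two obstructions).** *Let $k\ge2$ and $0<\varepsilon\le1/4$. Take $d=2k+2$ and $n$ even.*

1. *There is a state with discarded weights at most $\varepsilon$ at rank one such that every unit MPS $\phi$ of bond dimension at most $k$ satisfies $\operatorname{err}_\ell(\phi)^2\ge1-(1-\varepsilon/2)^{\ell/2}$ for even $\ell\le n$.*
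2. *There is a state with discarded weights at most $\varepsilon$ at rank two in which a certain single-site outcome has probability $2\varepsilon$ at every site. As $n\to\infty$, this probability tends to one at every site in each best Frobenius approximation of bond dimension $k$. The same holds for contract-then-compress.*

Appendix F contains the proof.

## 5 Application: Unitary time evolution

Let $H_1,\dots,H_T$ be layers of disjoint nearest-neighbor unitary gates, as in a Trotter scheme, and let $\psi_t=H_t\psi_{t-1}$. Start from $\eta_0=\psi_0$, and obtain $\eta_t$ by applying Algorithm 1 to $H_t\eta_{t-1}$. The algorithm computes the largest discarded weight $\varepsilon_t$ of this product.

**Corollary 8 (Error bound for time evolution).** *Every window $J$ of $\ell$ sites satisfies*
$$\operatorname{dist}\big((\eta_T)_J,(\psi_T)_J\big)\le8\sum_{t=1}^T\sqrt{(\ell+2(T-t)+\xi)\,\varepsilon_t}.$$

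*Proof.* Let $e_t(\ell)$ be the largest distance between the marginals of $\eta_t$ and $\psi_t$ on windows of at most $\ell$ sites. After one layer, the marginal on a window is the image under a channel of the earlier marginal on a window with at most two more sites. Theorem 3 gives $e_t(\ell)\le e_{t-1}(\ell+2)+8\sqrt{(\ell+\xi)\varepsilon_t}$. Iterate this inequality. ∎

Thus one simulation yields computable error bounds for all local observables, however long the chain is. Moreover, a depth-$T$ circuit applied to a product state has $\gamma(2T)=0$. By Theorem 4, a single compression of such a state has error at most $8\sqrt{\ell+\xi}\,\operatorname{opt}_{4T}(r)$.

## A Proof of Lemma 1

Let $\Pi_j$ project onto the coordinates kept at cut $j$. Then $B_j^s=\Pi_{j-1}A_j^s\Pi_j$ and $\Lambda_j=S_j\Pi_j\preceq S_j$, so (3.2) follows from (2.3). The left side of (3.3) equals
$$\operatorname{tr}[\mathcal L_{A_j}(\Lambda_{j-1})(\mathrm I-\Pi_j)]\le\operatorname{tr}[S_j(\mathrm I-\Pi_j)]\le\varepsilon.$$

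For $J=(i,i+\ell]$, the vectors $x=[S_i,A_J,\mathrm I]$ and $y=[S_i,B_J,\mathrm I]$ purify $\zeta_J$ and $\tau_J$. Define $X_i=S_i\Pi_i$ and $X_j=\mathcal L_{A_j}(X_{j-1})\Pi_j$. Then $\langle x,y\rangle=\operatorname{tr}X_{i+\ell}$, and
$$X_j-S_j=\mathcal L_{A_j}(X_{j-1}-S_{j-1})\Pi_j-S_j(\mathrm I-\Pi_j).$$
The channel $\mathcal L_{A_j}$ contracts the trace norm, so $\|X_{i+\ell}-S_{i+\ell}\|_1\le(\ell+1)\varepsilon$. Since $\|y\|\le\|x\|=1$, we conclude that
$$\|x-y\|^2\le2-2\operatorname{Re}\langle x,y\rangle\le2(\ell+1)\varepsilon.\qquad∎$$

## B Proof of Proposition 2

Put $u=(\ell+\xi)\nu\ge\delta$. If $4\delta\ge1$, the claim holds because $\beta(\eta_J,\tau_J)\le\sqrt2$. Otherwise, let $t_0+1,\dots,t_1$ be the blocks that meet $J$. Their number $b$ satisfies $b\kappa\le(\ell+2h)\nu\le2u$. Define
$$x=[L_{t_0},M_{t_0+1}\cdots M_{t_1},R_{t_1}],\qquad y=[L_{t_0},B_{t_0+1}\cdots B_{t_1},R_{t_1}].$$
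By (3.7) and (3.10), $\|x\|^2=Z$ and $x/\sqrt Z$ purifies $\eta_J$.

We compare $x$ and $y$ by telescoping. For $N\in\{B,M\}$ and $t_0\le t\le t_1$, let
$$c_t^N=\sum_s\operatorname{tr}(L_tN^sR_{t_1}B^{s\dagger}),$$
where $N^s$ and $B^s$ are products over the blocks $t+1,\dots,t_1$. Then $c_{t_1}^N=Z$, $c_{t_0}^M=\langle y,x\rangle$, and $c_{t_0}^B=\|y\|^2$. For either choice of $N$, (3.6) and (3.9) give
$$\sum_sB_t^{s\dagger}L_{t-1}N_t^s=L_t-(a_t/\kappa)V_t.$$
Consequently,
$$c_t^N-c_{t-1}^N=\frac{a_t}{\kappa}\sum_s\operatorname{tr}(V_tN^sR_{t_1}B^{s\dagger}).$$
By (3.4) and (3.10), $\sum_sN^sR_{t_1}N^{s\dagger}\preceq R_t$ for both choices of $N$. Cauchy–Schwarz bounds the modulus of the increment by $(a_t/\kappa)\operatorname{tr}(V_tR_t)=a_t\le\kappa$. When $N=B$, the increment is nonnegative. Therefore
$$Z-b\kappa\le\|y\|^2\le Z,\qquad\|x-y\|^2\le2b\kappa\le4u.$$

Let $\sigma$ be the marginal of $y$ on $J$. Since $L_{t_0}\preceq\Lambda_{t_0}$ and $R_{t_1}\preceq\mathrm I$, the inequalities (3.2) give $\sigma\preceq\tau_J$. By (2.1),
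$$\beta(\sigma,\tau_J)^2\le1-Z+b\kappa\le6u.$$
Finally, $\|x/\sqrt Z-x\|=1-\sqrt Z\le4\delta\le2\sqrt u$. The three distances sum to at most $(4+\sqrt6)\sqrt u<6.5\sqrt u$. ∎

## C Proof of Theorem 4

We use the standard splitting argument based on Uhlmann's theorem; compare [3, 7]. Fix a cut with discarded weight $\varepsilon$. Split the chain into consecutive regions $X,P,Q,Y$, where $P$ and $Q$ are the $m$ sites on either side of the cut. Near an end of the chain, $P$ or $Q$ is shorter, and then $X$ or $Y$ is empty.

The state $\zeta_{XQY}$ is within $\gamma(m)$ of $\zeta_X\otimes\zeta_{QY}$. The latter is purified by two copies of $\zeta$, one containing $X$ and the other containing $QY$. Hence an isometry on $P$ maps $\zeta$ to within $\gamma(m)$ of these two copies. The second copy lives on $X'P'QY$, where $X'P'$ is part of the output of the isometry.

Apply the mirror-image argument to this second copy. An isometry on $Q$ maps it to within $\gamma(m)$ of two further copies. One of them lives on $X'P'Q'Y'$, where $Q'Y'$ is part of the new output.

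Discard all other registers. We obtain channels $\Phi_P$ and $\Phi_Q$, acting on $P$ and $Q$ separately, with
$$\operatorname{dist}\big((\Phi_P\otimes\Phi_Q)(\zeta_{PQ}),\,\zeta\zeta^\dagger\big)\le2\gamma(m).$$

Let $\phi$ be a unit MPS of bond dimension at most $r$. Its marginal $\phi_{PQ}$ is a mixture of pure states of Schmidt rank at most $r$ across the cut. Local channels preserve this property. Any such mixture has fidelity at most $1-\varepsilon$ with $\zeta$. Monotonicity and the triangle inequality give
$$\sqrt\varepsilon\le\operatorname{dist}(\phi_{PQ},\zeta_{PQ})+2\gamma(m)\le\operatorname{err}_{2m}(\phi)+2\gamma(m).$$
Minimize over $\phi$, and apply Theorem 3. ∎

## D Proof of Theorem 5

We need the relative-error compression result of [5], whose shrinkage step is that of Frequent Directions [13]. We prove it in the form that we use.

**Lemma 9 (Shrinking sweep).** *Let $x$ be a unit MPS, and let $k\ge R$. One SVD sweep yields a unit MPS $y$ of bond dimension at most $k$ such that every vector $\phi$ of bond dimension at most $R$ satisfies*
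$$1-|\langle x,y\rangle|^2\le\frac{k+1}{k+1-R}\,\|x-\phi\|^2.$$

*Proof.* Put $x_0=x$. At cut $j$, let $\sigma_i$ and $e_i$ be the singular values and left singular vectors of $x_{j-1}$. Define operators on the first $j$ sites by
$$F_j=\sum_{i\le k,\ \sigma_i>0}(1-\sigma_{k+1}^2/\sigma_i^2)^{1/2}e_ie_i^\dagger,\qquad G_j=(\mathrm I-F_j^2)^{1/2}.$$
For any vector $v=v_0$, including $x$, put $v_j=F_jv_{j-1}$. Let $F$ be the composition of all the $F_j$. Then
$$\|v\|^2=\|Fv\|^2+\sum_j\|G_jv_{j-1}\|^2.$$
At cut $j$, the $k+1$ largest singular values of $G_jx_{j-1}$ are equal, and $G_j\phi_{j-1}$ has rank at most $R$. The Eckart–Young theorem gives
$$\|G_j(x-\phi)_{j-1}\|^2\ge\Big(1-\frac R{k+1}\Big)\|G_jx_{j-1}\|^2.$$
Summing over $j$ bounds $1-\|Fx\|^2$ by the right side of the claim.

If $Fx=0$, any $y$ will do. Otherwise take $y\propto F^\dagger Fx$. Its Schmidt rank at cut $j$ is at most $\operatorname{rank}F_j\le k$. Moreover, $|\langle x,y\rangle|^2=\|Fx\|^4/\|F^\dagger Fx\|^2\ge\|Fx\|^2$. The ranges of the $F_j$ are nested as in ordinary truncation, so the sweep has the usual cost. ∎

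We apply the lemma with $R=r^2$, so its ratio is at most $1+\alpha$. If $D\chi\le4k$, return $\zeta$. If $n\le W$, apply the lemma to $\zeta$ itself.

In the remaining case, choose cuts $0=c_0<\dots<c_q=n$ with spacings between $W/4$ and $W/2$. Put $c_{-1}=0$ and $c_{q+1}=n$. For $0\le i\le q$, the window $J_i=(c_{i-1},c_{i+1}]$ has at most $W$ sites.

**Compressing the windows.** Purify $\zeta_{J_i}$ by the vector $x^{(i)}=[S_{c_{i-1}},A_{J_i},\mathrm I]$, and treat its two matrix indices as one extra site. Place that site at the right end if $i<q$ and at the left end if $i=q$. The resulting MPS has bond dimension at most $(D\chi)^2$. Lemma 9 compresses it to a unit MPS $y^{(i)}$ of bond dimension at most $k$.

Let $\phi$ attain $\operatorname{opt}_W(r)$. By (2.2) and Uhlmann's theorem, some purification of a multiple of $\phi_{J_i}$ lies within $\operatorname{opt}_W(r)$ of $x^{(i)}$. Padding the extra site with zeros, if this is needed, does not affect the sweep. Each cut of that purification separates an interval of physical sites from everything else. Every marginal of $\phi$ on an interval has rank at most $r^2$, so the purification has bond dimension at most $r^2$. Lemma 9 and monotonicity give
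$$\operatorname{dist}(y^{(i)}_J,\zeta_J)\le\sqrt{1+\alpha}\,\operatorname{opt}_W(r)\qquad\text{for all }J\subseteq J_i.\tag{D.1}$$

**Combining the windows.** Let $A_j^{(i)}$ and $S_j^{(i)}$ give the canonical form of $y^{(i)}$, indexed by the sites and cuts of the original chain. Let $\omega_i$ be the piecewise linear function that equals one at $c_i$ and zero at the other grid cuts. Then $\sum_i\omega_i=1$. Set
$$\Lambda_j=\bigoplus_{i:\,\omega_i(j)>0}\omega_i(j)S_j^{(i)}.$$
For each $i$ present at both cuts $j-1$ and $j$, give $B_j^s$ the $(i,i)$ block
$$\min\{1,\,\omega_i(j)/\omega_i(j-1)\}^{1/2}\,A_j^{(i),s}.$$
All other blocks are zero. Then $\mathcal R_{B_j}(\mathrm I)\preceq\mathrm I$ and $\operatorname{tr}\Lambda_j=1$. Also,
$$\mathcal L_{B_j}(\Lambda_{j-1})=\bigoplus_i\min\{\omega_i(j-1),\omega_i(j)\}\,S_j^{(i)}\preceq\Lambda_j.$$
Exactly one weight decreases at each site, by at most $4/W$. At most two windows are present at any cut. Our placement of the extra sites makes the end bonds one-dimensional. We have therefore built a leaky canonical form of rank $2k$ and leak $4/W$.

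**Repair.** Apply Proposition 2 with the power of two $p$ that satisfies $k<p\le2k$. The output has bond dimension at most $4k$. Since $k\ge2$, (3.1) gives $\xi\le40\log_2(2k)$.

Fix a window $J$ of at most $\ell$ sites. If $\tau_J=0$, then $\beta(\eta_J,\tau_J)=1$, so the claimed bound is at least one and holds trivially. Otherwise $\sigma=\tau_J/\operatorname{tr}\tau_J$ is a convex combination of marginals $y^{(i)}_J$ with $J\subseteq J_i$. By concavity of the fidelity, $\sigma$ also obeys the bound in (D.1). By (2.2),
$$\operatorname{dist}(\eta_J,\sigma)\le\beta(\eta_J,\tau_J)\le13\sqrt{(\ell+\xi)/W}.$$
The triangle inequality gives the error bound. Each site belongs to at most two of the windows $J_i$, which gives the operation count. ∎

## E Proof of Theorem 6

If $\varepsilon>1/4$, any product state will do, so assume $\varepsilon\le1/4$. Let $\Pi$ project onto $r$ leading eigenvectors of $S$. After decreasing $r$ if necessary, $\Lambda=\Pi S\Pi$ is positive definite on $\mathbb C^r$. Define
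$$B^s=\sqrt{1-\varepsilon}\,\Pi A^s\Pi,\qquad U=\mathrm I-\mathcal R_B(\mathrm I)\succeq\varepsilon\mathrm I,\qquad V=\Lambda-\mathcal L_B(\Lambda)\succeq\varepsilon\Lambda.$$
As in Appendix A, $a:=\operatorname{tr}V=\operatorname{tr}(\Lambda U)\le2\varepsilon$. Since $a<\operatorname{tr}\Lambda$, the tensor $B$ is nonzero.

**The construction.** Put $w=\lfloor\log_2r\rfloor+1$. Since $4^w>r^2$, some unit vector $g_0$ on binary strings of length $2w$ satisfies $\sum_y\overline{g_0(y)}B^y=0$. Define the *marker*
$$g=|0^{2w+1}1\rangle\otimes g_0\otimes|1^w\rangle.$$
This padding comes from synchronization codes [14]. Factor $U=\sum_xu_xu_x^\dagger$ and $V=\sum_zv_zv_z^\dagger$ over $x,z\in\{0,1\}^w$. The bypass $E^{xyz}=a^{-1/2}g(y)u_xv_z^\dagger$ occupies $h=7w+2$ sites. It satisfies
$$\mathcal R_E(X)=U\operatorname{tr}(VX)/a,\qquad\mathcal L_E(X)=V\operatorname{tr}(UX)/a.$$

For a string $s$, consider all tilings of its sites by one-site tiles $B$ and $h$-site tiles $E$. Let $T(s)$ be the sum of the corresponding matrix products, with $T(\emptyset)=\mathrm I$. We can write $T(s)=CM^sF$ for a single site tensor $M$ and fixed matrices $C,F$. To do so, take the direct sum of $\mathbb C^r$ with all the internal bond spaces of the bypass.

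The parts $x$, $z$, and $g_0$ contribute at most $2^w$, $2^w$, and $3\cdot2^w$ dimensions. The other $3w+2$ bonds are one-dimensional. Since $2^w\le2r$ and $w\le r$, the total is at most $16r$.

Now choose a representation $T(s)=CM^sF$ of least dimension $k\le16r$. The columns of the matrices $M^sF$ span $\mathbb C^k$, and so do the rows of the matrices $CM^s$. Otherwise we could pass to an invariant subspace or to a quotient. Note also that $CF=\mathrm I$.

**Markers identify tilings.** We claim that contracting with $\langle g|$ on an interval $Y$ annihilates every tiling that has no marker exactly on $Y$.

Every string in the support of $g$ ends in $1$ and contains $0^{2w+1}$ only at its start. So no nonempty proper suffix of such a string is a prefix of such a string. This proves the claim when a marker of the tiling partly overlaps $Y$. If no marker meets $Y$, then bypasses reach at most $w$ sites into either end of $Y$. The sites of $g_0$ are then covered by $B$ tiles, and the choice of $g_0$ gives zero.

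A tiling is determined by the positions of its markers. Hence distinct tilings give orthogonal physical vectors, for all values of their matrix indices.

**Normality.** By the claim, all strings $s,s'$ satisfy
$$\sum_y\overline{g(y)}\,T(sxyzs')=a^{-1/2}\,T(s)\,u_xv_z^\dagger\,T(s').$$
The spanning properties then give $\sum_y\overline{g(y)}M^{xyz}=a^{-1/2}Fu_xv_z^\dagger C$.

Let $\mathcal N$ be the set of lengths for which the products of that length span a space containing every matrix $FXC$. Since $U$ and $V$ are invertible, $h\in\mathcal N$. Since $CF=\mathrm I$, the set $\mathcal N$ is closed under addition. Since $CM^sF=B^s\ne0$ for some letter $s$, it also contains $2h+1$.

The numbers $h$ and $2h+1$ are coprime, so $\mathcal N$ contains all large integers. Finitely many matrices of the form $M^sFXCM^{s'}$ span the full matrix algebra. Therefore $M$ is normal.

**Environments.** We use the Perron–Frobenius theorem for normal tensors [9, 12]. It provides $\mu>0$ and $L,R\succ0$ with $\operatorname{tr}(LR)=1$ such that
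$$\mu^{-m}\mathcal R_M^m(X)\to\operatorname{tr}(LX)R,\qquad\mu^{-m}\mathcal L_M^m(X)\to\operatorname{tr}(RX)L.$$
The state defined by $M$ has marginals $\eta_\ell=\mu^{-\ell}\rho[L,M\cdots M,R]$.

Put $G_m=\sum_{|s|=m}T(s)T(s)^\dagger$. Then $\mu^{-m}G_m$ converges to some $G\succ0$. Sorting the tilings by their first tile, and using orthogonality, gives
$$G=\mu^{-1}\mathcal R_B(G)+\mu^{-h}U\operatorname{tr}(VG)/a.$$
Pairing with $\Lambda$ yields
$$\operatorname{tr}(\Lambda G)=\mu^{-1}\operatorname{tr}(\mathcal L_B(\Lambda)G)+\mu^{-h}\operatorname{tr}(VG).$$
The two traces on the right are nonnegative and sum to $\operatorname{tr}(\Lambda G)>0$. This forces $\mu=1$.

It follows that $G-\mathcal R_B(G)$ is a multiple of $U=\mathrm I-\mathcal R_B(\mathrm I)$. The map $\mathcal R_B$ is a strict contraction, so $G=c\,\mathrm I$ for some $c>0$. In the same way, $\sum_{|s|=m}T(s)^\dagger T(s)\to c'\Lambda$ for some $c'>0$.

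**Error.** Consider the vector $\Psi_m=\sum_{|s|=2m+\ell}|s\rangle\otimes T(s)$. As $m\to\infty$, its marginal on the central $\ell$ sites tends to $Z\eta_\ell$ for some $Z>0$. We compute the limiting contributions of three classes of tilings.

- Tilings with a tile boundary at a given central cut have squared norm $cc'\operatorname{tr}\Lambda$. This is at most $Z$, so $cc'/Z\le1/(1-\varepsilon)$.
- Tilings with a bypass at a given central position have squared norm $cc'a$.
- Tilings with only $B$ tiles in the window have marginal $cc'(1-\varepsilon)^\ell\tau_\ell$. Here $\tau_\ell$ is the nominal marginal defined by $\Lambda$ and $\Pi A^s\Pi$.

Thus $\sigma=cc'(1-\varepsilon)^\ell\tau_\ell/Z$ satisfies $\sigma\preceq\tau_\ell$. A bypass can meet the window in fewer than $\ell+h$ positions, so
$$1-\operatorname{tr}\sigma\le(\ell+h)\,\frac{a}{1-\varepsilon}\le3(\ell+h)\varepsilon.$$
Orthogonality of the tilings gives $\beta(\eta_\ell,\sigma)^2\le1-\operatorname{tr}\sigma$. By (2.1), the same bound holds for $\beta(\sigma,\tau_\ell)^2$. The argument of Appendix A applies unchanged to $\beta(\tau_\ell,\zeta_\ell)$. Altogether,
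$$\operatorname{dist}(\eta_\ell,\zeta_\ell)\le(2\sqrt3+\sqrt2)\sqrt{(\ell+h)\varepsilon}.$$
The constant is less than $5$, and $h\le7\log_2r+9$. ∎

## F Proof of Proposition 7

Label the basis vectors $0,1,\dots,2k,*$, and define the two-site state
$$\theta=\sqrt{1-\varepsilon}\,|00\rangle+\sqrt{\varepsilon/(2k)}\sum_{x=1}^{2k}|xx\rangle.$$
Its $k$ largest squared Schmidt coefficients sum to at most $1-\varepsilon/2$.

Let $v$ have bond dimension at most $k$. Its marginal on the first two sites is a nonnegative combination of pure states of Schmidt rank at most $k$. Contracting these sites with $\theta$ therefore multiplies $\|v\|^2$ by at most $1-\varepsilon/2$. The remaining vector again has bond dimension at most $k$. By induction, every unit MPS $\phi$ of bond dimension at most $k$ satisfies
$$\langle\theta^{\otimes m}|\,\phi_{(0,2m]}\,|\theta^{\otimes m}\rangle\le(1-\varepsilon/2)^m.\tag{F.1}$$
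Taking $\zeta=\theta^{\otimes n/2}$ proves the first part.

For the second part, take
$$\zeta=\sqrt{1-2\varepsilon}\,\theta^{\otimes n/2}+\sqrt{2\varepsilon}\,|*\rangle^{\otimes n}.$$
Its discarded weights at rank two are at most $\varepsilon$, and each site shows $*$ with probability $2\varepsilon$. Suppose that a unit MPS $\phi$ of bond dimension at most $k$ has $|\langle\phi,\zeta\rangle|^2\ge2\varepsilon$. By (F.1),
$$|\langle\phi\,|*\cdots*\rangle|\ge1-\frac{(1-\varepsilon/2)^{n/4}}{\sqrt{2\varepsilon}}\longrightarrow1.$$

It remains to check the overlap condition for both methods. A normalized best approximation meets it because $|*\rangle^{\otimes n}$ is a competitor.

Now consider contract-then-compress. At each cut, the earlier projections act on one side only, so they cannot increase the singular values of the first branch. Its second squared singular value is therefore below $2\varepsilon$. Since $k\ge2$, the $*$ branch is always kept in full. The output $v$ is an orthogonal projection of $\zeta$, so its normalization has squared overlap $\|v\|^2\ge2\varepsilon$ with $\zeta$. ∎
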